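# Short Proofs of the Cavity Equations for Eigenvalue Outliers and of Their Solution on Oriented Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neri and Metz derived recursive equations for the eigenvalue outliers of sparse non-Hermitian matrices with the cavity method, and solved them for oriented random graphs. We give short rigorous proofs. Whenever the cavity equations for the resolvent have a finite nonzero solution, one substitution shows that the recursion is equivalent to the eigenvalue equation, on any finite graph. For oriented random graphs with prescribed degrees, one determinant inequality, together with standard local limits, gives all eigenvalues outside the predicted bulk. This needs moment conditions and a nondegeneracy condition that is automatic for a real diagonal. The same inequality gives the distribution and first two moments of the eigenvector elements of an outlier, provided no short cycle shares its eigenvalue. For the support of the spectral density we prove one inclusion only, and we show that the opposite inclusion is false in general.

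***Introduction.*** A linear process on a directed network is generated by a sparse non-Hermitian matrix. Most eigenvalues of a large matrix of this kind crowd into a bulk. The few that lie outside it often decide the long-time behaviour of the process.

Neri and Metz [1] proposed recursive equations for these outliers and their eigenvectors on locally tree-like graphs, and obtained closed formulas for oriented random graphs. Their derivation uses Hermitization, Gaussian belief propagation and an exchange of limits that, as they point out, is not rigorous. The simplest later derivation we know uses the Schur formula [2,3], and still treats the graph as an infinite tree.

Rigorous results exist for special ensembles. Traces of high powers, decomposed into tangle-free paths, bound the second eigenvalue in the directed configuration model [4] and give outlier eigenvectors for weighted graphs with independent edges [5,6]. A shorter route, through the characteristic polynomial [7], covers unweighted Erdős–Rényi [8] and regular [9] digraphs. It uses an expansion of minors specific to each model and concerns eigenvalues only.

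In this Letter we use two observations. First, once the resolvent equations have a finite nonzero solution, the recursion of [1] is the eigenvalue equation in other variables. Second, an oriented random matrix is built from one random permutation, and Schur orthogonality bounds the relevant determinant in a few lines. The bound involves only a Hilbert–Schmidt norm, so it survives very large rank-one perturbations and therefore controls eigenvectors too. No Hermitization or enumeration of long paths is needed.

Several ingredients are borrowed. For Hermitian operators, our substitution is the non-backtracking eigenfunction of [10,11], and Theorem 1 is a form of the Ihara–Bass identity in [10]. Irreducibility of exterior powers was used for mean characteristic polynomials in [12], and the analogous second moment for Haar unitary matrices appears in [13]. The identification of the limiting determinant through short cycles follows [7–9]. Branching martingales describe eigenvectors in [5,6,14].

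***Outliers of non-Hermitian matrices.*** Let $A_n$ be a sequence of random $n\times n$ matrices. We call a fixed number $\lambda_{\rm isol}$ an outlier if some eigenvalue of $A_n$ converges to it in probability, while the number of eigenvalues in some neighbourhood of it stays bounded in probability. We work with right eigenvectors. Left eigenvectors are, up to complex conjugation, right eigenvectors of the transpose.

***General theory.*** For a complex matrix $A$, let $\partial_j$ be the set of $k\ne j$ with $A_{jk}\ne0$ or $A_{kj}\neq0$. The equations of [1], for $\ell\in\partial_j$, are

$$
\frac1{g_j}=A_{jj}-\lambda-\sum_{k\in\partial_j}A_{jk}g_k^{(j)}A_{kj},\qquad
\frac1{g_j^{(\ell)}}=A_{jj}-\lambda-\sum_{k\in\partial_j\setminus\{\ell\}}A_{jk}g_k^{(j)}A_{kj},\tag{1}
$$

$$
r_j=-g_j\sum_{k\in\partial_j}A_{jk}r_k^{(j)},\tag{2}
$$

$$
r_j^{(\ell)}=-g_j^{(\ell)}\sum_{k\in\partial_j\setminus\{\ell\}}A_{jk}r_k^{(j)}.\tag{3}
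$$

**Theorem 1.** *Let $A$ be any complex square matrix and $\lambda\in\mathbb C$. Suppose that nonzero complex numbers $g_j,g_j^{(\ell)}$ solve (1). Then*

$$
r_j^{(\ell)}=r_j+g_j^{(\ell)}A_{j\ell}\,r_\ell\tag{4}
$$

*is a linear bijection from $\ker(A-\lambda)$ onto the solutions of (3), with inverse (2). In particular, $\lambda$ is an eigenvalue if and only if (3) has a nonzero solution.*

Equation (1) is unchanged by transposition, so the theorem also covers left eigenvectors. This gives Eqs. (5)–(10) of [1] exactly at finite $n$, with no assumption on cycles. Section S3 B relates the $g_j$ to the resolvent.

***Oriented matrices.*** If $A_{jk}A_{kj}=0$ for all $j\ne k$, and $\lambda$ is not a diagonal element, then $g_j=g_j^{(\ell)}=(A_{jj}-\lambda)^{-1}$ solves (1). We now define the random ensemble.

For each $n$, fix triples $(K_j^{\rm in},K_j^{\rm out},D_j)$, $1\le j\le n$, with $\sum_jK^{\rm in}_j=\sum_jK^{\rm out}_j=m$ and all $D_j$ in a fixed closed set $\Sigma\subset\mathbb C$. Choose uniformly a simple oriented graph with these degrees. The matrix $A_n$ has diagonal elements $D_j$, and its elements on the edges are independent copies of a complex weight $J$. We assume the following.

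* The empirical law of the triples converges to the law of $(K^{\rm in},K^{\rm out},D)$, with $c=\langle K^{\rm in}\rangle=\langle K^{\rm out}\rangle>0$.
* The empirical mean of $\phi=(1+K^{\rm in})(1+K^{\rm out})(K^{\rm in}+K^{\rm out})$ converges to $\langle\phi\rangle<\infty$, and $\langle|J|^2\rangle<\infty$.

For independent degrees, $\langle\phi\rangle<\infty$ means finite variances. Random triples, as in the Poisson ensemble, are covered by conditioning on them. For $\lambda\notin\Sigma$ put

$$
\mu(\lambda)=\frac{\langle J\rangle}{c}\Big\langle\frac{K^{\rm in}K^{\rm out}}{\lambda-D}\Big\rangle,\qquad
s(\lambda)=\frac{\langle|J|^2\rangle}{c}\Big\langle\frac{K^{\rm in}K^{\rm out}}{|\lambda-D|^2}\Big\rangle.\tag{5}
$$

The open set $\mathcal O=\{\lambda\notin\Sigma:s(\lambda)<1\}$ is the exterior of the predicted bulk. Our last assumption is that $\mu$ is not identically $1$ on any component of $\mathcal O$. This is automatic for $\Sigma\subset\mathbb R$, since each component then contains a vertical half-line along which $\mu\to0$.

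Short cycles can also produce eigenvalues in $\mathcal O$, as observed in [3]. We call their limits *rings*. Put $\kappa=\langle K^{\rm in}K^{\rm out}\rangle/c$. Independently for each $\ell\ge3$, take a Poisson number of rings of length $\ell$, with mean $\kappa^\ell/\ell$. Each ring carries independent marks $J_1,D_1,\dots,J_\ell,D_\ell$. The $J_i$ have the law of $J$, and the $D_i$ have the law of $D$ biased by $K^{\rm in}K^{\rm out}$. The eigenvalues of the ring are the roots of $\prod_i(\lambda-D_i)=\prod_iJ_i$.

**Theorem 2.** *Under these assumptions the following hold.*

*(a) The eigenvalues of $A_n$ in $\mathcal O$, counted with multiplicity, converge in law to a locally finite point process on $\mathcal O$. It consists of the roots of $\mu(\lambda)=1$ and the eigenvalues of the rings. If $\Sigma$ is bounded, no eigenvalue escapes to infinity.*

*(b) Let $\lambda\in\mathcal O$ solve $\mu(\lambda)=1$, and suppose that almost surely no ring has the eigenvalue $\lambda$. With probability tending to one, the eigenvalue of $A_n$ nearest to $\lambda$ has a one-dimensional eigenspace. After scaling, the empirical law of the eigenvector elements converges in probability, together with its moments of order one and two, to the law of*

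$$
R=\frac1{\lambda-D}\sum_{a=1}^{K^{\rm out}}J_aX_a.\tag{6}
$$

*Here the $J_a$ and $X_a$ are independent copies of $J$ and $X$. The law of $X$ is the unique law of mean one and finite variance that is reproduced by the right side of (6) when the triple is biased by $K^{\rm in}/c$. Moreover,*

$$
\langle R\rangle=\langle J\rangle\Big\langle\frac{K^{\rm out}}{\lambda-D}\Big\rangle,\qquad
\langle|X|^2\rangle=\frac{|\langle J\rangle|^2}{c\,(1-s(\lambda))}\Big\langle\frac{K^{\rm in}K^{\rm out}(K^{\rm out}-1)}{|\lambda-D|^2}\Big\rangle,
$$

$$
\langle|R|^2\rangle=\Big\langle\frac{K^{\rm out}\langle|J|^2\rangle\langle|X|^2\rangle+K^{\rm out}(K^{\rm out}-1)|\langle J\rangle|^2}{|\lambda-D|^2}\Big\rangle.\tag{7}
$$

*For left eigenvectors, exchange "in" and "out".*

Thus the spectral density vanishes on $\mathcal O$. The number of rings with an eigenvalue in a given compact subset of $\mathcal O$ is a finite Poisson variable, so it is zero with positive probability. The outliers in $\mathcal O$ are therefore exactly the roots of $\mu=1$.

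The condition in (b) expresses the isolation assumed in [1]. If it fails, then by (a) two eigenvalues merge at $\lambda$ with positive probability. It holds if $J$ has no atoms, or if $|J|<|\lambda-D|$ almost surely.

***Adjacency matrices.*** Let $K^{\rm in}$, $K^{\rm out}$ and $D$ be independent. The outliers in $\mathcal O$ are the points outside $\Sigma$ with

$$
\Big\langle\frac1{\lambda_{\rm isol}-D}\Big\rangle=\frac1{c\langle J\rangle},\qquad
\Big\langle\frac1{|\lambda_{\rm isol}-D|^2}\Big\rangle^{-1}>c\langle|J|^2\rangle.\tag{8}
$$

Under the condition in (b), Eq. (7) gives for the right and left eigenvector elements

$$
\frac{|\langle r\rangle|^2}{\langle|r|^2\rangle}=\frac{\mathcal Q}{\langle(K^{\rm out})^2\rangle-c},\qquad
\frac{|\langle l\rangle|^2}{\langle|l|^2\rangle}=\frac{\mathcal Q}{\langle(K^{\rm in})^2\rangle-c},\tag{9}
$$

where $\mathcal Q=\big(\langle|\lambda_{\rm isol}-D|^{-2}\rangle^{-1}-c\langle|J|^2\rangle\big)/|\langle J\rangle|^2$. These are Eqs. (14)–(16) of [1]. For correlated degrees and an independent diagonal, $\kappa$ replaces $c$ in (8), in agreement with [3].

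For $D=0$, the root $c\langle J\rangle$ lies in $\mathcal O$ exactly when $c|\langle J\rangle|^2>\langle|J|^2\rangle$. The condition in (b) then holds for both weight laws simulated in [1]. Gaussian weights have no atoms. For $J=\pm1$, the inequalities $\sqrt c<|\lambda_{\rm isol}|\le c$ force $|\lambda_{\rm isol}|>1$.

***Laplacian matrices.*** Let $J=1$ and $D_j=-K_j^{\rm out}$, with all outdegrees at least $2$. Put $h=\langle K^{\rm in}/K^{\rm out}\rangle$. Then $\mu(0)=1$ and $-\mu'(0)=s(0)=h/c\in(0,1/2]$, and no ring has the eigenvalue $0$. Hence $0$ is a simple outlier. Its right eigenvector is constant, and its left eigenvector satisfies

$$
\frac{\langle l^2\rangle}{\langle l\rangle^2}=\frac1{h^2}\left[\Big\langle\frac{K^{\rm in}(K^{\rm in}-1)}{(K^{\rm out})^2}\Big\rangle+\frac1{c-h}\Big\langle\frac{K^{\rm in}}{(K^{\rm out})^2}\Big\rangle\Big\langle\frac{K^{\rm in}(K^{\rm in}-1)}{K^{\rm out}}\Big\rangle\right].\tag{10}
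$$

This agrees with Eq. (18) of [1] for constant outdegree, and corrects it in general. For example, let $K^{\rm in}=K^{\rm out}$ equal $2$ or $4$ with equal probability. The left eigenvector is constant and (10) gives $1$, whereas the formula in [1] gives the impossible value $2/3$. For independent degrees, $s>1$ is the first condition in Eq. (19) of [1]. For correlated degrees the average needs the factor $K^{\rm in}/c$, as in (5).

***Discussion.*** Under the stated assumptions we have proved the recursion, the outlier equation and the eigenvector formulas of [1], with the corrections just noted.

Reference [1] also identifies the support of the spectral density with $\{s>1\}$. We prove only that the bulk avoids $\mathcal O$, so we bound the gap between an outlier and the bulk from below only. The opposite inclusion is false for general weights, as Section S6 shows. Sharpness of the edge has been proved by other methods for unweighted Erdős–Rényi digraphs [15], for regular digraphs [16], and for the random walk on the configuration model under degree conditions [17]. We do not reprove these results. For non-oriented ensembles Theorem 1 applies, but we do not justify the subsequent ensemble average.

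---

# Supplemental Material

## S1. Introduction

Section S2 lists the standard facts we use, and Section S3 proves Theorem 1. Section S4 contains the determinant inequality, from which Section S5 derives Theorem 2. Section S6 gives the counterexample for the support.

## S2. Preliminaries

We write $\|x\|$ for the Euclidean norm and $e_k$ for the $k$-th elementary symmetric polynomial. The symbols $O_P(1)$ and $o_P(1)$ mean bounded and vanishing in probability.

1. *Exterior powers* [18, Prop. 3.12]. Let the symmetric group act on $V=\{x\in\mathbb C^m:\sum_ax_a=0\}$ by permuting coordinates. Then $\wedge^kV$ is irreducible for $0\le k\le m-1$.
2. *Schur orthogonality* [18]. If $\varrho$ is an irreducible unitary representation of dimension $d$ of a finite group, and $\pi$ is a uniform group element, then $\mathbb E|{\rm Tr}\,\varrho(\pi)Z|^2={\rm Tr}(Z^\dagger Z)/d$ for every matrix $Z$.
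3. *Maclaurin's inequality* [19]. For $N$ nonnegative numbers, $e_k/\binom Nk\le(e_1/N)^k$.
4. *Rank-one update.* $\det(Z-vw^\dagger)=\det Z-w^\dagger{\rm adj}(Z)\,v$.
5. *Cauchy estimate.* Let $f$ be a random holomorphic function on an open set $U$, with values in a Hilbert space. For compact $U'\subset U$, Cauchy's formula gives $\mathbb E\sup_{U'}(\|f\|^2+\|f'\|^2)\le C_{U,U'}\sup_U\mathbb E\|f\|^2$.

## S3. Derivation of the equations for the outliers

### A. Proof of Theorem 1

Take any vector $r$ and define $r_j^{(\ell)}$ by (4). Substituting (1) gives

$$
\frac{r_j}{g_j}+\sum_{k\in\partial_j}A_{jk}r_k^{(j)}
=\big[(A-\lambda)r\big]_j
=\frac{r_j^{(\ell)}}{g_j^{(\ell)}}+\sum_{k\in\partial_j\setminus\{\ell\}}A_{jk}r_k^{(j)}.\tag{S1}
$$

So (2) and (3) hold if $r\in\ker(A-\lambda)$.

Conversely, take a solution of (3) and define $r$ by (2). For $\ell\in\partial_j$ put $\alpha=g_j^{(\ell)}A_{j\ell}$ and $\beta=g_\ell^{(j)}A_{\ell j}$. By (1), $g_j^{(\ell)}/g_j=g_\ell^{(j)}/g_\ell=1-\alpha\beta$, and this number is nonzero. Comparing (2) with (3) at $j$ and at $\ell$ gives

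$$
r_j^{(\ell)}-\alpha r_\ell^{(j)}=(1-\alpha\beta)r_j,\qquad
r_\ell^{(j)}-\beta r_j^{(\ell)}=(1-\alpha\beta)r_\ell.
$$

Add $\alpha$ times the second equation to the first and divide by $1-\alpha\beta$. The result is (4). Now (S1) and (2) give $(A-\lambda)r=0$. ∎

### B. Relation to the resolvent

This standard remark is not needed elsewhere. Lift $Z=A-\lambda$ to an operator $\tilde Z$ on the universal covering tree of each component of the graph. Suppose that $\tilde Z$ has a bounded inverse with nonzero diagonal elements $g_j$. Deleting a vertex $\ell$ then leaves an invertible operator, which is a direct sum over the branches at $\ell$. Let $g_j^{(\ell)}$ be the diagonal element at $j$ of its inverse. Schur's formula at $j$, in the tree and in the branch, gives (1).

Suppose also that $Z$, $\tilde Z$ and their inverses have norm at most $C$. The series $Z^{-1}=C^{-2}Z^\dagger\sum_k(1-C^{-2}ZZ^\dagger)^k$ and its lift converge geometrically. Their $k$-th terms have the same element at $(j,j)$ if the ball of radius $2k+1$ about $j$ is a tree. Hence $g_j$ approximates $(Z^{-1})_{jj}$ with an error exponentially small in the radius of the largest such ball.

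## S4. The second moment of a determinant

Let $P$ be a uniform $m\times m$ permutation matrix and $W$ any deterministic $m\times m$ matrix. Put

$$
u=m^{-1/2}(1,\dots,1)^T,\qquad \Pi=1-uu^\dagger,\qquad M=\Pi PW.
$$

For a matrix $Q$ with $m$ columns, let $\|Q\|_2^2={\rm Tr}(Q^\dagger Q)/(m-1)$. Define the polynomials

$$
\Delta(z)=\det(1-zPW),\qquad F(z)=\det(1-zM),\qquad \xi(z)={\rm adj}(1-zM)\,u.
$$

A subscript $k$ denotes the coefficient of $z^k$. An omitted argument means $z=1$.

**Lemma 1.** *For every $k\ge0$, $\ \mathbb E|F_k|^2\le\|W\|_2^{2k}$.*

*Proof.* The matrix $M=P\Pi W$ maps into $V=u^\perp$, so $F_k=0$ for $k\geq m$. Let $Y$ be the restriction of $\Pi W$ to $V$. For $k\le m-1$ we have $F_k=(-1)^k{\rm Tr}_{\wedge^kV}(\wedge^kP\wedge^kY)$. Facts 1–3 give

$$
\mathbb E|F_k|^2=\frac{{\rm Tr}\wedge^k(Y^\dagger Y)}{\binom{m-1}k}\le\Big(\frac{{\rm Tr}\,Y^\dagger Y}{m-1}\Big)^k\le\|W\|_2^{2k}.\qquad∎
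$$

**Lemma 2.** *If $|z|\,\|W\|_2\le\rho<1$, then every deterministic $Q$ with $m$ columns satisfies*

$$
\mathbb E\big\|Q\big(\xi(z)-F(z)u\big)\big\|^2\le\frac{64\,|z|^2}{(1-\rho)^4}\,\|Q\|_2^2\,\|Wu\|^2.
$$

*Proof.* Absorb $z$ into $W$. Both sides are additive over the rows of $Q$, so let $Q$ be one row. Put $b=Wu$. From ${\rm adj}(1-M)(1-M)u=Fu$ we get $\xi-Fu={\rm adj}(1-M)\Pi Pb$. We may thus assume $b\neq0$ and $Q\ne0$. By Fact 4,

$$
t\,Q(\xi-Fu)=\det(1-\Pi PW)-\det\big(1-\Pi P(W+t\,bQ)\big).
$$

Choose $t>0$ with $t\|b\|\|Q\|_2=(1-\rho)/2$. Then $\|W+tbQ\|_2\le(1+\rho)/2$. By Lemma 1, each determinant has $L^2$ norm at most $2/(1-\rho)$. Divide by $t$. ∎

Since $u^\dagger P=u^\dagger$, we have $PW=M+uu^\dagger W$. Fact 4 and $(1-zM)\xi(z)=F(z)u$ give

$$
\Delta(z)=F(z)-z\,u^\dagger W\xi(z),\qquad (1-zPW)\,\xi(z)=\Delta(z)\,u.\tag{S2}
$$

For $|z|\,\|W\|_2\le\rho<1$, Lemma 2 with $Q=u^\dagger W$ now yields

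$$
\mathbb E\big|\Delta(z)-(1-z\,u^\dagger Wu)F(z)\big|^2\le\frac{64\,|z|^4}{(1-\rho)^4}\,\frac{\|Wu\|^2\|W^\dagger u\|^2}{m-1}.\tag{S3}
$$

The factor $1-u^\dagger Wu$ will give the outlier, and $\xi$ will give its eigenvector.

## S5. Theory for oriented random matrices

### A. Reduction to one permutation

Give vertex $j$ a set of $K_j^{\rm out}$ tails and $K_j^{\rm in}$ heads, and attach a weight $J_a$ to each tail $a$. Match tails to heads uniformly, with $P_{ab}=1$ when tail $a$ meets head $b$. For now we allow loops and multiple edges, whose weights add. Conditioned on having no loops, 2-cycles or parallel edges, this is the ensemble of Theorem 2.

For $\lambda\notin\Sigma$, let $B_{ja}=J_a/(\lambda-D_j)$ if tail $a$ belongs to $j$, and $H_{bj}=1$ if head $b$ belongs to $j$. All other elements are zero. With $W=HB$,

$$
\lambda-A_n={\rm diag}(\lambda-D_j)\,(1-BPH),\qquad \det(1-zBPH)=\Delta(z).\tag{S4}
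$$

So the eigenvalues outside $\Sigma$ are the zeros of $\Delta$ as a function of $\lambda$. Also, $B$ maps $\ker(1-PW)$ bijectively onto $\ker(\lambda-A_n)$, with inverse $PH$.

The *type* of a vertex is its triple together with the weights on its tails. Put

$$
\Phi=(1+K^{\rm in})(K^{\rm in}+K^{\rm out})\sum_{a=1}^{K^{\rm out}}(1+|J_a|^2).
$$

Its average over the weights is at most a constant times $\phi$. By truncation and the law of large numbers, the empirical law of the types and the empirical mean of $\Phi$ converge in probability to the limiting law and to $\langle\Phi\rangle$. Passing to subsequences, we may assume almost sure convergence and condition on the weights. From now on only $P$ is random.

Locally uniformly in $\lambda\notin\Sigma$,

$$
u^\dagger Wu\to\mu,\qquad\|W\|_2^2\to s,\qquad \|Wu\|^2,\ \|W^\dagger u\|^2,\ \|B\|_2^2,\ \|Bu\|^2=O(1).\tag{S5}
$$

Indeed, each quantity is $1/m$ or $1/(m-1)$ times a sum over vertices of a continuous function of the type that is $O(\Phi)$. For instance, vertex $j$ contributes $K_j^{\rm in}\sum_aJ_a/(\lambda-D_j)$ to the first sum, and $K_j^{\rm in}\sum_a|J_a|^2/|\lambda-D_j|^2$ to the second.

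Fix an open set $U$ with compact closure in $\mathcal O$. Choose $\rho,q\in(0,1)$ with $s<(\rho q)^2$ on its closure. For large $n$, Section S4 applies for $\lambda\in U$ and $|z|\le1/q$. Lemmas 1 and 2, Eq. (S3) and Parseval's identity on $|z|=1/q$ give, uniformly on $U$,

$$
\mathbb E|F_k|^2\le q^{2k},\qquad \mathbb E\|Q\xi_k\|^2\le Cq^{2k}\big(\|Q\|_2^2+\|Qu\|^2\big),\tag{S6}
$$

$$
\Delta=(1-\mu)F+o(1),\qquad\Delta_k=F_k-\mu F_{k-1}+o(1)\qquad\text{in }L^2.\tag{S7}
$$

By Fact 5, the errors in (S7) vanish locally uniformly in $\lambda$, in probability.

### B. The eigenvalues

We identify the limit of $F$ with the usual Poisson law for short cycles [20]. In this subsection rings of lengths $1$ and $2$ are included until the last paragraph.

**Lemma 3.** *Fix $k$. With probability tending to one, the directed cycles of length at most $k$ are vertex-disjoint. With their marks, they converge in law to the rings of length at most $k$. Jointly, the number of pairs of parallel edges converges to an independent Poisson variable.*

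*Proof.* A possible cycle of length $\ell$ consists of $\ell$ distinct vertices in cyclic order, with one head and one tail at each. It is present with probability $(m-\ell)!/m!\sim(cn)^{-\ell}$. Summing over the choices gives the mean $\kappa^\ell/\ell$ and the stated law of the marks. Likewise, the mean number of parallel pairs tends to $\langle K^{\rm in}(K^{\rm in}-1)\rangle\langle K^{\rm out}(K^{\rm out}-1)\rangle/(2c^2)$.

By uniform integrability of $\phi$, the mean number of these objects that meet a vertex of degree above $L$ is small for large $L$, uniformly in large $n$. It thus suffices to count objects on vertices of degree at most $L$. A family of distinct objects with an overlap forms a graph with more edges than vertices, and each such graph has $O(1/n)$ copies on average. For disjoint objects the probabilities factorize asymptotically. Hence all joint factorial moments converge to those of independent Poisson variables. ∎

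*Proof of Theorem 2(a).* For a cycle or ring $\gamma$ of length $|\gamma|$, put $w_\gamma=\prod_iJ_i/(\lambda-D_i)$. By (S4) and the Leibniz formula, $\Delta(z)$ is the sum of $\prod_\gamma(-z^{|\gamma|}w_\gamma)$ over all families of vertex-disjoint cycles.

By Lemma 3, the coefficients $\Delta_k$ converge jointly in law, as holomorphic functions of $\lambda$, to those of the formal product $\prod_\gamma(1-z^{|\gamma|}w_\gamma)$ over all rings. By (S7), the $F_k$ converge to the coefficients of this product divided by $1-z\mu$. With $S_\ell=\sum_{|\gamma|=\ell}w_\gamma$, that quotient is

$$
F^\infty(z)=\exp\Big(\sum_{\ell\ge1}z^\ell\Big(\frac{\mu^\ell}\ell-S_\ell\Big)\Big)\prod_\gamma\big(1-z^{|\gamma|}w_\gamma\big)e^{z^{|\gamma|}w_\gamma}.\tag{S8}
$$

Since $S_\ell$ is a compound Poisson sum,

$$
\mathbb ES_\ell=\frac{\mu^\ell}\ell,\qquad {\rm Var}\,S_\ell=\mathbb E\sum_{|\gamma|=\ell}|w_\gamma|^2=\frac{s^\ell}\ell.
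$$

By Fact 5 and $(1-w)e^w=1+O(w^2)$, the series and the product in (S8) converge almost surely, uniformly for $|z|\le1/q$ and locally uniformly on $U$. Therefore $F^\infty(1)$ is holomorphic in $\lambda$. Its zeros are exactly the eigenvalues of the rings, and they are locally finite.

By (S6) and Fact 5, the tails of $\sum_kF_k$ are small uniformly in large $n$. Hence $F\to F^\infty(1)$ and $\Delta\to(1-\mu)F^\infty(1)$ in law, locally uniformly on $\mathcal O$. The limit does not vanish identically on any component, so Hurwitz's theorem gives the convergence of the zeros. If $\Sigma$ is bounded, the argument also applies near $\lambda=\infty$, where $W$ is holomorphic and $\Delta(\infty)=1$ as a function of $\lambda$.

This convergence holds jointly with the numbers of loops, 2-cycles and parallel pairs. All three vanish with a probability that has a positive limit. Conditioning on this event removes the rings of lengths $1$ and $2$, and preserves every $O_P$ and $o_P$ estimate. ∎

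### C. The outlier eigenpair

*Proof of Theorem 2(b).* Take $U$ containing $\lambda$. Unless stated otherwise, all quantities are evaluated at $\lambda$. The assumption on rings and the convergence of $F$ give $1/F=O_P(1)$ in the oriented ensemble. All expectations over $P$ below refer to the unconditioned matching.

*1. An exact eigenvector.* By (a), the nearest eigenvalue $\lambda_n$ tends to $\lambda$ in probability. By (S5), (S6) and Fact 5, the functions $F$ and $B\xi$ and their derivatives are $O_P(1)$ near $\lambda$. So with probability tending to one, $F\ne0$ at $\lambda_n$.

At $\lambda_n$, the matrix $1-PW$ is then a rank-one perturbation of the invertible matrix $1-M$. Its kernel is one-dimensional, and by (S2) it is spanned by $\xi\neq0$. The eigenvector of $A_n$ is thus $\sqrt m\,B\xi/F$, evaluated at $\lambda_n$.

Evaluating at $\lambda$ instead changes $B\xi/F$ by $o_P(1)$ in norm. This is negligible, because the quadratic Wasserstein distance between the empirical laws of $\sqrt m\,v$ and $\sqrt m\,v'$ is at most $\sqrt{m/n}\,\|v-v'\|$. We prove convergence in that distance, which includes the moments of order one and two.

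*2. The recursion on a tree.* Consider a branching tree in which each vertex has $K^{\rm out}$ children. The type of the root has the limiting law, and all other types are biased by $K^{\rm in}/c$. Give each edge the factor $J/(\lambda-D)$, with $D$ taken at its starting vertex. Let $R_t$ be the sum of the products of these factors over paths of $t+1$ edges from the root. Let $X_t$ be the same sum over paths of $t$ edges from a non-root vertex.

Then $X_0=1$ and $\mathbb EX_t=\mu^t=1$. On independent centred inputs, the biased recursion (6) multiplies the variance by $s$. Hence $\mathbb E|X_{t+1}-X_t|^2=s^t\,\mathbb E|X_1-1|^2<\infty$. It follows that $X_t\to X$ and $R_t\to R$ in $L^2$, with

$$
\mathbb E|R_t-R|^2\le Cq^{2t}.\tag{S9}
$$

The limits obey (6). The same contraction, applied to the difference of two solutions, gives uniqueness. Taking first and second moments in (6), with and without the bias, gives (7).

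*3. Finitely many iterations on the graph.* Let $x_t=(PW)^tu$. Then $\sqrt m\,(Bx_t)_j$ is the analogue of $R_t$ for walks starting at $j$.

Explore the out-neighbourhoods of two uniform vertices to a fixed depth. Each step picks a uniform unused head, and there are $O_P(1)$ steps. The two neighbourhoods thus converge to independent copies of the tree. So for fixed $T$, the joint empirical law of $\sqrt m\,(Bx_0,\dots,Bx_T)$ converges weakly, in probability, to the law of $(R_0,\dots,R_T)$.

We next show that second moments converge too. By (S2), as formal power series,

$$
\xi(z)=\Delta(z)\sum_{t\ge0}z^tx_t.\tag{S10}
$$

Since $\Delta_0=1$ and each $\Delta_k=O_P(1)$, the vector $x_t$ is a combination of $\xi_0,\dots,\xi_t$ with $O_P(1)$ coefficients. By (S6), for fixed $t$ and uniformly over deterministic $Q$,

$$
\|Qx_t\|=O_P\big(\|Q\|_2+\|Qu\|\big).\tag{S11}
$$

Call a sequence of random vectors *flat* if for each $\varepsilon>0$ there is $C$ with the following property. For large $n$, with probability at least $1-\varepsilon$, the vector lies within distance $\varepsilon$ of one whose elements are bounded by $C/\sqrt m$. The vector $x_0=u$ is flat.

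Suppose $x_t$ is flat, and let $Q$ be $W$ or $B$. Write $Q=Q'+Q''$, where $Q''$ keeps the rows belonging to vertices with a degree or a weight modulus above $L$. The matrix $Q'$ has bounded absolute row and column sums, so $Q'x_t$ is flat. By uniform integrability of $\Phi$, the number $\|Q''\|_2+\|Q''u\|$ tends to zero as $L\to\infty$, uniformly in large $n$. By (S11), $Qx_t$ is flat. Since $P$ only permutes elements, induction shows that all $x_t$ and $Bx_t$ are flat.

Flatness makes the squared elements of $\sqrt m\,Bx_t$ uniformly integrable, in probability. The weak convergence above therefore holds in the quadratic Wasserstein distance. With (S9), this gives for $t\le T$

$$
\|Bx_T\|\le C+o_P(1),\qquad\|B(x_t-x_T)\|\le Cq^t+o_P(1),\tag{S12}
$$

where $C$ does not depend on $t$ or $T$.

*4. The iterates approximate the eigenvector.* Since $\mu=1$, Eq. (S7) gives $\Delta_0+\dots+\Delta_i=F_i+o_P(1)$. By (S10),

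$$
\sum_{k\le T}B\xi_k=\sum_{t\le T}F_{T-t}Bx_t+o_P(1).
$$

Subtracting $FBx_T$ from $B\xi$, we obtain

$$
B\xi-FBx_T=\sum_{k>T}B\xi_k-\sum_{k>T}F_k\,Bx_T+\sum_{t\le T}F_{T-t}\,B(x_t-x_T)+o_P(1).
$$

By (S6) and (S12), the norm of the right side is at most $o_P(1)$ plus a nonnegative variable of mean at most $C(T+1)q^T$. Divide by $F$, let $n\to\infty$, and then let $T\to\infty$. Step 3 and (S9) show that the empirical law of $\sqrt m\,B\xi/F$ converges to the law of $R$.

Finally, $A_n^T$ is the same ensemble with "in" and "out" exchanged. This gives the statement for left eigenvectors. ∎

## S6. The support of the spectral density can be smaller

Take $K^{\rm in}=K^{\rm out}=3$ and $D=0$. Let $J=100$ with probability $1/100$, and $J=1$ otherwise. Then $c\langle J^2\rangle=302.97$, so $s>1$ for $0<|\lambda|\le17$. On the other hand, $c\langle|J|\rangle=5.97$.

Condition on the weights as in Section S5 A, and write $\det(1-\zeta A_n)=\sum_kd_k\zeta^k$. A family of disjoint cycles covering $k$ given vertices is specified by one head and one tail at each vertex, and by one of $k!$ matchings between them. Each matching is present with probability $(m-k)!/m!$.

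Put $\omega_j=3\sum_a|J_a|$, with the sum over the tails of $j$, and pad this list with zeros to length $m$. The Leibniz formula and Fact 3 give

$$
\mathbb E|d_k|\le\frac{e_k(\omega)}{\binom mk}\le\Big(\frac1m\sum_j\omega_j\Big)^k=(5.97+o(1))^k.
$$

Hence $\det(1-\zeta A_n)$ is $O_P(1)$ uniformly on $|\zeta|\le1/6$. It equals $1$ at $\zeta=0$. By Jensen's formula, only $O_P(1)$ eigenvalues have modulus at least $7$, and this persists after conditioning the graph to be oriented. The annulus $7<|\lambda|<17$ thus carries no spectral density, although it satisfies the criterion in Eq. (17) of [1].
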